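\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\K{\mathcal{K}}\def\X{\mathcal{X}}
\def\Reg{\mathcal{R}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\g{\mathbf{g}}
\def\w{\mathbf{w}}\def\ub{\mathbf{u}}\def\vb{\mathbf{v}}\def\ab{\mathbf{a}}
\def\bb{\mathbf{b}}\def\one{\mathbf{1}}\def\eps{\varepsilon}

\title{Decentralized Online Continuous DR-Submodular Maximization\\ for Every Budget at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy method for monotone submodular maximization returns a nested chain of solutions that is $(1-1/e)$-optimal for every budget. Online algorithms that use one gradient per round either build such a chain, with regret bounds no better than $O(T^{2/3})$, or attain $O(\sqrt T)$ for one budget fixed in advance. We show that the entire chain can be learned at the rate of a single point. On a network of diameter $\Delta$, our algorithm \textbf{Tree-DMFW} has $(1-1/e)$-regret $O(\sqrt{\Delta T})$ at every budget. Each node uses at most one stochastic gradient and one message per round, and smoothness is not needed. This rate is optimal on every graph. If the regret must be proportional to the budget across $\kappa$ dyadic scales, we pay an extra factor $O(\sqrt\kappa)$, and a factor $\Omega(\sqrt{\kappa/\log\kappa})$ is unavoidable for the full greedy guarantee. Exact concave maximization behaves differently: serving all budgets raises its minimax regret from $\sqrt T$ to $\Theta(T^{3/5})$.
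\end{abstract}

\section{Introduction}
In decentralized online optimization, the nodes of a network receive private streams of objectives, and each node tries to do well on their average. For monotone continuous DR-submodular objectives, the constraint is typically a budget, such as the length of a recommendation list. The budget is often unknown when the decision is prepared. Users read different numbers of items, and different nodes may have room for different numbers. A node then needs a \emph{chain}: an increasing family of actions, one for each budget.

Offline, the chain costs nothing extra. After spending budget $s$, the greedy method holds a $1-e^{-s/\tau}$ fraction of the optimum for budget $\tau$, for all $s$ and $\tau$ \citep{nwf,sg}. Taking $\tau=s$ shows that every prefix is a $(1-1/e)$-approximation.

\citet{source} gave two decentralized online algorithms that use one gradient and one communication per round. \textbf{Mono-DMFW} has regret $O(T^{4/5})$ and \textbf{DOBGA} has regret $O(\sqrt T)$. The two also differ in a way that these bounds do not show. The inner iterates of \textbf{Mono-DMFW}, averaged over the network, form a greedy chain. \textbf{DOBGA} learns one point $\x$, and the points $z\x$ at which it queries can be poor for their own budgets (Example~\ref{ex}). The evident ways to cover all budgets are to run $K$ copies of \textbf{DOBGA} or to learn $K$ greedy steps separately. Both divide the queries among $K$ learners, which leads to a bound of order $\sqrt{KT}+T/K\ge T^{2/3}$. We therefore ask:
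\begin{enumerate}
\item[] \textbf{With one gradient and one message per round, can a network learn the whole greedy chain as fast as it learns a single action?}
\end{enumerate}

It can. We place the two algorithms at opposite ends of a binary tree over the budget axis. The root uses one direction for all budgets, as \textbf{DOBGA} does. The leaves use one direction per step, as \textbf{Mono-DMFW} does. Combining all levels gives the regret of the root with the guarantee of the leaves. Our contributions are the following.
\begin{itemize}
\item We propose \textbf{Tree-DMFW}, which attains the ratio $1-e^{-s/\tau}$ for all $s$ and $\tau$ with regret $O(\sqrt{\Delta T})$, without logarithmic factors (Theorem~\ref{thm:main}). For multilinear extensions, it gives an online ranking in which every prefix has $(1-1/e)$-regret $O(\sqrt{\Delta T})$ (Corollary~\ref{cor}).
\item On every graph, a single budget already forces regret $\Omega(\sqrt{\Delta T})$ (Theorem~\ref{thm:graph}). We also determine the price of making the regret proportional to the budget over $\kappa$ scales, up to a factor $\sqrt{\log\kappa}$ (Theorem~\ref{thm:scale}).
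\item For smooth concave objectives and ratio $1$, the minimax regret over all budgets is $\Theta(T^{3/5})$, even without nesting (Theorem~\ref{thm:concave}). Sharing one query among all budgets is thus not free in general.
\end{itemize}

\section{Related Works}
\begin{table}[t]
\centering
\caption{Algorithms with ratio $1-1/e$ and stochastic gradients. The last two columns count gradients and communications per node and round. A dagger marks a method that builds a chain but whose bound is stated for the endpoint only. Here $1-\beta$ is the spectral gap and $N$ is the number of nodes.}
\label{tab}
\resizebox{\textwidth}{!}{\begin{tabular}{l|c|c|c|c}
\toprule
\textbf{Method}&\textbf{Regret}&\textbf{All budgets}&\textbf{\# Grad}&\textbf{\# Com}\\
\midrule
\textbf{DMFW} \citep{zhu}&$O(\sqrt T)$&$\dagger$&$T^{3/2}$&$T^{3/2}$\\
\textbf{Mono-DMFW} \citep{source}&$O(T^{4/5})$&$\dagger$&$1$&$1$\\
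\citet{ped}&$O(\sqrt T)$&$\dagger$&$\sqrt T$&centralized\\
\citet{ped}&$O(T^{2/3})$&$\dagger$&$1$&centralized\\
\textbf{DOBGA} \citep{source}&$O(\sqrt T)$&No&$1$&$1$\\
\citet{wan26}&$O((1-\beta)^{-1/4}\sqrt{T\log N})$&No&$1$&$1$\\
\textbf{Tree-DMFW} (this paper)&$O(\sqrt{\Delta T})$&Yes&$\le1$&$1$\\
\bottomrule
\end{tabular}}
\end{table}

The continuous greedy method \citep{ccpv} was extended to DR-submodular functions by \citet{bian}. \citet{sg} made greedy online by assigning a learner to each step, and \citet{chk} carried this idea to the continuous setting as Meta-Frank-Wolfe. With one gradient per round, its regret bound is $O(T^{4/5})$ in \citet{mono} and $O(T^{2/3})$ in \citet{ped}. Boosting \citep{boost} reaches $O(\sqrt T)$ with one gradient for a fixed constraint set. Offline, nested solutions are studied as incremental maximization. There, \citet{inc} beat the greedy ratio, which is not possible in polynomial time unless $\mathrm P=\mathrm{NP}$ \citep{feige}.

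The decentralized online problem was introduced by \citet{zhu}. After \citet{source}, \citet{wan26} improved the dependence on the network through a reduction to the convex algorithms of \citet{wan24}, and \citet{lu} obtained $\widetilde O(\sqrt T)$ regret with a separation oracle. These results concern one fixed constraint set. Table~\ref{tab} compares the closest bounds.

Our tools come from online learning. Regret on many subsequences at once is due to \citet{bm}, and \citet{dgs} use dyadic intervals of rounds. We apply these ideas to the budget axis. Our mixing rule is the asymmetric Prod rule of \citet{ekmw} and \citet{snl}. Stacking such rules across scales appears in \citet{kp}, and our sum over levels is a form of chaining \citep{gg}. Delays are handled by interleaving, as in \citet{wo}. What is new is the reduction of the whole greedy guarantee to interval regret in the budget, the resulting one-query algorithm, and the lower bounds for many budgets.

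\section{Preliminaries}
\subsection{Notations}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $[M]=\{1,\dots,M\}$. Inequalities, the minimum $\wedge$, the maximum $\vee$, the product $\odot$ and the indicator $\one[\x<\y]$ are coordinatewise. The length of an interval $I$ is $|I|$.

\subsection{Continuous DR-Submodularity}
Let $\X=\{\x\in\R^n:\mathbf 0\le\x\le\ab\}$. A continuously differentiable $f:\X\to\R_+$ is \emph{monotone} if $\nabla f\ge\mathbf 0$. It is \emph{DR-submodular} if $\nabla f(\x)\ge\nabla f(\y)$ whenever $\x\le\y$. A function with both properties is concave along nonnegative directions and satisfies
\begin{equation}\label{eq:dr}
f(\y)-f(\x)\le f(\x\vee\y)-f(\x)\le\langle\nabla f(\x),(\y-\x)\vee\mathbf 0\rangle .
\end{equation}
We call $f$ \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz. We write $\nabla^\circ f(\x)=\nabla f(\x)\odot\one[\x<\ab]$.

\subsection{Problem Formulation}
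Let $\K\subset\R^n_+$ be compact and convex, with diameter $D>0$. The actions of \emph{budget} $s\ge0$ are
\[
\K_s=\{(s\w)\wedge\ab:\ \w\in\K\}.
\]
If $\K\subseteq\X$, as in \citet{source}, then $\K_s=s\K$ for $s\le1$. We allow $\K$ to leave the box so as to cover cardinality constraints. For $\ab=\one$ and $\K=\{\w\ge\mathbf 0:\one^\top\w\le k\}$, we get $\K_s=\{\x\in[0,1]^n:\one^\top\x\le sk\}$. A \emph{chain} is a nondecreasing map $s\mapsto\x(s)\in\K_s$ on $[0,1]$.

There are $N$ nodes on a connected undirected graph of known diameter $\Delta\le T$, where we set $\Delta=1$ if $N=1$. In round $t$, node $i$ commits to a chain $\x_i(t,\cdot)$. It may then query one stochastic gradient of its objective $f_{t,i}$, and finally it sends one message to its neighbors. With $f_t=\frac1N\sum_if_{t,i}$, the regret of node $j$ at budget $s$ is
\begin{equation}\label{eq:regret}
\Reg(T,j,s)=\sup_{\tau>0}\ \max_{\y\in\K_\tau}\ (1-e^{-s/\tau})\sum_{t=1}^Tf_t(\y)-\sum_{t=1}^Tf_t(\x_j(t,s)).
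\end{equation}
Taking $\tau=s$ shows that it dominates the usual $(1-1/e)$-regret over $\K_s$. Each budget has its own comparator, and the comparators need not be nested.

\begin{assumption}\label{a1}
The functions $f_{t,i}:\X\to\R_+$ are fixed in advance. They are continuously differentiable, monotone and DR-submodular.
\end{assumption}
\begin{assumption}\label{a2}
Given the past and the query point $\x$, the answer $\widetilde\nabla f_{t,i}(\x)$ has mean $\nabla f_{t,i}(\x)$. Its norm is always at most $G$.
\end{assumption}

\section{Tree-Structured Decentralized Meta-Frank-Wolfe}\label{sec:alg}
We first explain why rescaling the output of \textbf{DOBGA} does not work, whatever boosting weights are used.

\begin{example}\label{ex}
Let $\X=[0,1]^2$, $\K=\{\w\ge\mathbf 0:w_1+w_2\le1\}$ and $\delta=1/20$. Let every objective be $f(\x)=x_1+\delta(1-e^{-x_2/\delta^2})$. At budget $1$ the optimum is at least $1$, and $f(\w)\le w_1+\delta$. At budget $\delta^3$ the optimum is at least $\delta^2(1-\delta/2)$, and $f(\delta^3\w)\le\delta^2(w_2+\delta)$. The two ratios of a ray $s\mapsto s\w$ thus sum to at most $(1+2\delta)/(1-\delta/2)<1.13<2(1-1/e)$. Any algorithm that plays rays has linear regret at one of these budgets.
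\end{example}

\subsection{From Budgets to Intervals}
A step function $\vb_t:(0,1]\to\K$ of \emph{directions} defines the chain
\begin{equation}\label{eq:chain}
\x_t(s)=\Big(\int_0^s\vb_t(z)\,dz\Big)\wedge\ab .
\end{equation}
For possibly random directions, an interval $J\subseteq(0,1]$ and $\w\in\K$, define the \emph{interval regret}
\[
\Psi(J,\w)=\E\sum_{t=1}^T\int_J\langle\nabla^\circ f_t(\x_t(z)),\,\w-\vb_t(z)\rangle\,dz .
\]
\begin{lemma}[Proof in Appendix~\ref{app:a}]\label{lem:reduce}
Under Assumption~\ref{a1}, if node $j$ plays the chains \eqref{eq:chain}, then
\[
\E[\Reg(T,j,s)]\le\sup_{\w\in\K}\ \sup_{0\le b\le s}\Psi((b,s],\w).
\]
\end{lemma}
Meta-Frank-Wolfe lets each step compete with its own best direction and adds up the regrets. Lemma~\ref{lem:reduce} needs much less, namely one competing direction on one interval. Any interval is a union of dyadic intervals, with at most two of each length, so we place a learner on each dyadic interval.

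\subsection{The Algorithm}
Fix a partition of $(0,1]$ into $m$ intervals of the form $(b,b']$, called \emph{roots}. The main case is $m=1$. Let $Q=\lceil T/(2\Delta)\rceil$ and $H=\lceil\frac12\log_2Q\rceil$. Bisect each root recursively down to depth $H$, and call the intervals of this forest \emph{cells}. A cell $I$ has depth $\ell(I)$ and, unless it is a root, a parent $I^-$. Each cell has an online linear maximization oracle $\mathcal E_I$ over $\K$, whose current output is $\ub_I$.

\begin{assumption}\label{a3}
The oracles are deterministic. For every $t$, their regret on any $t$ payoff vectors of norm at most $G$ is at most $M_0\sqrt t$.
\end{assumption}
Projected online gradient ascent satisfies this with $M_0=\frac32GD$ \citep[Theorem 3.1]{hazan}.

Each non-root cell also has a weight $W_I>0$, initially $4^{-\ell(I)}$. Directions are computed from the top down:
\begin{equation}\label{eq:mix}
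\vb_I=\ub_I\ \text{ for a root},\qquad \vb_I=\frac{\vb_{I^-}+W_I\ub_I}{1+W_I}\ \text{ otherwise}.
\end{equation}
We set $\vb(z)=\vb_I$ for the leaf $I$ containing $z$, and the chain of the forest is given by \eqref{eq:chain}. A deep cell thus follows its parent until its own oracle has proved better. This keeps the noise of the many rarely updated oracles from adding up.

One gradient updates one cell. A given cell of depth $\ell\in\{0,\dots,H\}$ is selected with probability $p_\ell$ and has learning rate $\eta_\ell$, where
\begin{equation}\label{eq:par}
\mu_\ell=\frac{2^{-\ell/2}}{\sum_{h=0}^H2^{-h/2}}\ge\frac{2^{-\ell/2}}4,\qquad p_\ell=\frac{\mu_\ell}{m2^{\ell}},\qquad \eta_\ell=\frac1{2GD\max\{1,\sqrt{Qp_\ell}\}}.
\end{equation}

We divide time into $2Q$ blocks of $\Delta$ rounds, padding with zero objectives. In each block, every node takes one sample and attaches a random ticket to it. During the next block, the sample with the smallest ticket spreads to all nodes, and they all make the same update. Two forests are used in alternation to absorb this delay. Algorithm~\ref{alg} gives the details.

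\begin{algorithm}[t]
\caption{Tree-Structured Decentralized Meta-Frank-Wolfe (\textbf{Tree-DMFW}), at node $i$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $\Delta$, the roots, and the parameters \eqref{eq:par}.
\STATE Initialize two forests $\mathcal F_0$ and $\mathcal F_1$, identically at all nodes.
\FOR{$q=1,\dots,2Q$}
\STATE Play the chain $\x(\cdot)$ of $\mathcal F_{q\bmod2}$ throughout block $q$.
\STATE Independently draw a uniform round $t$ of the block, a uniform ticket $\zeta\in[0,1]$, and a cell $I$ with probability $p_{\ell(I)}$. Draw $z$ uniformly from $I$.
\STATE In round $t$, set $\g=\widetilde\nabla f_{t,i}(\x(z))\odot\one[\x(z)<\ab]$ and store the record $(\zeta,I,\g)$.
\IF{$q\ge2$}
\STATE In each round of block $q$, send the neighbors the record from block $q-1$ with the smallest ticket seen so far.
\STATE After the last exchange, let $(\zeta',I',\g')$ be that record, and update $\mathcal F_{(q-1)\bmod2}$ as follows.
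\STATE If $I'$ is not a root, set $W_{I'}\leftarrow W_{I'}\big(1+\eta_{\ell(I')}\langle\g',\ub_{I'}-\vb_{(I')^-}\rangle\big)$.
\STATE Feed the payoff vector $\g'$ to $\mathcal E_{I'}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Proof in Appendix~\ref{app:a}]\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3}, Algorithm~\ref{alg} satisfies, for every node $j$ and every $s\in(0,1]$,
\[
\E[\Reg(T,j,s)]\le2C_1s^+\sqrt{m\Delta T},
\]
where $C_1=26M_0+450GD$ and $s^+$ is the right endpoint of the root containing $s$. In particular:
\begin{enumerate}
\item[(a)] With the single root $(0,1]$, the bound is $2C_1\sqrt{\Delta T}$ at every budget.
\item[(b)] With $\lambda=2^{-\kappa}$ and roots $(0,\lambda],(\lambda,2\lambda],\dots,(\frac12,1]$, the bound is at most $4C_1s\sqrt{(\kappa+1)\Delta T}$ for every $s\in[\lambda,1]$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Proof in Appendix~\ref{app:a}]\label{cor}
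Let the $f_{t,i}$ be multilinear extensions of nonnegative monotone submodular functions on $[n]$, fixed in advance. Let Assumption~\ref{a2} hold and let $k\le n$. With the same queries and messages, each node can output an ordered list of $k$ items in each round such that, for every $h\le k$, the first $h$ items have expected $(1-1/e)$-regret $O(kG\sqrt{\Delta T})$ against the best set of $h$ items.
\end{corollary}

\begin{remark}
A message holds one vector, one cell index and one ticket. The nodes relay messages instead of averaging them, so no weight matrix is needed. If the graph supports a symmetric stochastic matrix whose second largest eigenvalue magnitude is $\beta$, the standard Chebyshev argument \citep{cfm} gives $\Delta=O(\log(2N)/\sqrt{1-\beta})$. Part (a) therefore matches the single-budget bound of \citet{wan26} at all budgets.
\end{remark}

\begin{remark}
The chain can be stored implicitly. The mean of $\vb$ over a non-root cell $I$ has the form $\alpha_I\vb_{I^-}+\bb_I$ with a scalar $\alpha_I$. An update changes these coefficients only at the updated cell and its ancestors. After initialization, an update or an evaluation of $\x(s)$ takes $O(n(m+\log T))$ operations, plus one oracle call per update.
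\end{remark}

\begin{remark}
For $m=1$, the sampled $z$ is uniform on $(0,1]$ and independent of the depth. Suppose the environment demands independent uniform budgets. Then $z$ can be taken to be the demanded budget, and part (a) holds using only gradients at the actions actually served.
\end{remark}

\section{Lower Bounds}\label{sec:low}
The results of this section allow randomization, unlimited computation and queries anywhere in $\X$. They do not require the actions to be nested. The first one adapts the delay argument that \citet{wan24} used for exact regret.

\begin{theorem}[Proof in Appendix~\ref{app:b}]\label{thm:graph}
Fix a connected graph, $T\ge\Delta$, $\alpha\in(0,1]$ and $n\ge64T/\alpha^2$. Let $\X=[0,1]^n$ and $\K=\{\w\ge\mathbf 0:\|\w\|\le1\}$. For every algorithm, there are monotone linear objectives, with exact gradients of norm at most $1$, on which some node has expected $\alpha$-regret at least $\alpha\sqrt{\Delta T}/8$ over $\K$.
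\end{theorem}

Hence Theorem~\ref{thm:main}(a) gives the optimal dimension-free rate on every graph. An algorithm dedicated to a small budget $s$ has regret $O(s\sqrt T)$, and Theorem~\ref{thm:main}(b) loses a factor of order $\sqrt\kappa$ against it. Nearly all of this loss is necessary, already for one node in two dimensions.

\begin{theorem}[Proof in Appendix~\ref{app:b}]\label{thm:scale}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $N=1$, $\X=[0,1]^2$, $\K=\{\w\ge\mathbf 0:w_1+w_2=1\}$, $\lambda=2^{-\kappa}$ with $\kappa\ge\kappa_0$, and $T\ge\lambda^{-3}$.
\begin{enumerate}
\item[(a)] For every algorithm, there are a $1$-smooth instance satisfying Assumptions~\ref{a1}--\ref{a2} with $G=1$ and a budget $s\in[\lambda,1]$ such that $\E[\Reg(T,1,s)]\ge cs\sqrt{\kappa T/\log\kappa}$.
\item[(b)] If the distribution of $x_1+x_2$ at each query does not depend on the instance, the bound improves to $cs\sqrt{\kappa T}$.
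\end{enumerate}
\end{theorem}

\begin{remark}
On this $\K$, the condition in (b) holds for \textbf{Mono-DMFW}, \textbf{DOBGA} and \textbf{Tree-DMFW}. The dependence on $\kappa$ in Theorem~\ref{thm:main}(b) is thus optimal for this class. For general algorithms, a gap of $\sqrt{\log\kappa}$ remains. The proof uses comparators with $\tau>s$, so it concerns the full benchmark \eqref{eq:regret}.
\end{remark}

Finally, one might expect that a single query can always serve all budgets at the single-budget rate. This fails for concave objectives, where each fixed budget admits ratio $1$ with regret $O(\sqrt T)$.

\begin{theorem}[Proof in Appendix~\ref{app:b}]\label{thm:concave}
Let $N=1$. Consider concave $4$-smooth objectives satisfying Assumptions~\ref{a1}--\ref{a2} with $G=14$, and sets $\K\subseteq\X$ of any dimension whose points have norm at most $\sqrt2$. Over algorithms that make one query per round and need not nest their actions, the minimax value of
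\[
\sup_{s\in[0,1]}\Big\{\max_{\y\in\K_s}\sum_{t=1}^Tf_t(\y)-\E\sum_{t=1}^Tf_t(\x(t,s))\Big\}
\]
is $\Theta(T^{3/5})$.
\end{theorem}

\section{Conclusion}
With one gradient and one message per round, \textbf{Tree-DMFW} retains the greedy guarantee for all budgets. Its regret $O(\sqrt{\Delta T})$ is optimal even for a single budget. Making the regret proportional to the budget costs a factor between $\sqrt{\kappa/\log\kappa}$ and $\sqrt\kappa$ over $\kappa$ scales. We leave this gap open. By Theorem~\ref{thm:scale}(b), a better algorithm would have to adapt the scale of its queries to the feedback.

\begin{thebibliography}{99}\small
\bibitem[Bian et al.(2017)]{bian} A. Bian, B. Mirzasoleiman, J. Buhmann, and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. \emph{AISTATS}, 2017.
\bibitem[Bienkowski et al.(2026)]{inc} M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz. Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.
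\bibitem[Blum and Mansour(2007)]{bm} A. Blum and Y. Mansour. From external to internal regret. \emph{JMLR}, 8, 2007.
\bibitem[Calinescu et al.(2011)]{ccpv} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem[Chen et al.(2018)]{chk} L. Chen, H. Hassani, and A. Karbasi. Online continuous submodular maximization. \emph{AISTATS}, 2018.
\bibitem[Chung et al.(1994)]{cfm} F. Chung, V. Faber, and T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. \emph{SIAM J. Discrete Math.}, 7, 1994.
\bibitem[Daniely et al.(2015)]{dgs} A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.
\bibitem[Even-Dar et al.(2008)]{ekmw} E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.
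\bibitem[Feige(1998)]{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45, 1998.
\bibitem[Gaillard and Gerchinovitz(2015)]{gg} P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
\bibitem[Hazan(2016)]{hazan} E. Hazan. Introduction to online convex optimization. \emph{Found. Trends Optim.}, 2, 2016.
\bibitem[Kapralov and Panigrahy(2011)]{kp} M. Kapralov and R. Panigrahy. Prediction strategies without loss. \emph{NIPS}, 2011.
\bibitem[Lu et al.(2026)]{lu} Y. Lu, M. Pedramfar, and V. Aggarwal. Dec-BFTRL: Square-root regret for decentralized online upper-linearizable optimization under separation access with application to continuous submodular maximization. arXiv:2608.30271, 2026.
\bibitem[Nemhauser et al.(1978)]{nwf} G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.}, 14, 1978.
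\bibitem[Pedramfar et al.(2024)]{ped} M. Pedramfar, Y. Nadew, C. Quinn, and V. Aggarwal. Unified projection-free algorithms for adversarial DR-submodular optimization. \emph{ICLR}, 2024.
\bibitem[Sani et al.(2014)]{snl} A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. \emph{NIPS}, 2014.
\bibitem[Streeter and Golovin(2008)]{sg} M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. \emph{NIPS}, 2008.
\bibitem[Tsybakov(2009)]{tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wan et al.(2024)]{wan24} Y. Wan, T. Wei, M. Song, and L. Zhang. Nearly optimal regret for decentralized online convex optimization. \emph{COLT}, 2024.
\bibitem[Wan et al.(2026)]{wan26} Y. Wan, Y. Shen, D. Yu, B. Xue, and M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502, 2026.
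\bibitem[Weinberger and Ordentlich(2002)]{wo} M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Trans. Inf. Theory}, 48, 2002.
\bibitem[Zhang et al.(2019)]{mono} M. Zhang, L. Chen, H. Hassani, and A. Karbasi. Online continuous submodular maximization: From full-information to bandit feedback. \emph{NeurIPS}, 2019.
\bibitem[Zhang et al.(2022a)]{boost} Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. \emph{ICML}, 2022.
\bibitem[Zhang et al.(2022b)]{source} Q. Zhang, Z. Deng, X. Jian, Z. Chen, H. Hu, and Y. Yang. Communication-efficient decentralized online continuous DR-submodular maximization. arXiv:2208.08681, 2022.
\bibitem[Zhu et al.(2021)]{zhu} J. Zhu, Q. Wu, M. Zhang, R. Zheng, and K. Li. Projection-free decentralized online learning for submodular maximization over time-varying networks. \emph{JMLR}, 22, 2021.
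\end{thebibliography}

\appendix
\section{Proofs in Section~\ref{sec:alg}}\label{app:a}
\subsection{The Proof of Lemma~\ref{lem:reduce}}
Fix $\tau>0$, $\w\in\K$ and $\y=(\tau\w)\wedge\ab$. The vector $(\y-\x)\vee\mathbf 0$ vanishes on the coordinates where $\x$ equals $\ab$, and it is at most $\tau\w$ on the others. Since $\nabla f_t\ge\mathbf 0$, inequality \eqref{eq:dr} gives
\begin{equation}\label{eq:f1}
f_t(\y)-f_t(\x)\le\tau\langle\nabla^\circ f_t(\x),\w\rangle .
\end{equation}
The chain \eqref{eq:chain} is piecewise linear. Outside finitely many points, its derivative is $\vb_t(z)\odot\one[\x_t(z)<\ab]$, so
\begin{equation}\label{eq:f2}
\tfrac{d}{dz}f_t(\x_t(z))=\langle\nabla^\circ f_t(\x_t(z)),\vb_t(z)\rangle .
\end{equation}
Put $F=\sum_tf_t(\y)$, $\Phi(z)=\E\sum_tf_t(\x_t(z))$ and $\rho(z)=\E\sum_t\langle\nabla^\circ f_t(\x_t(z)),\w-\vb_t(z)\rangle$. By \eqref{eq:f1}, \eqref{eq:f2} and Fubini's theorem, $\Phi$ is Lipschitz and $\Phi'\ge(F-\Phi)/\tau-\rho$ almost everywhere. Multiply by $e^{(z-s)/\tau}$, integrate, and use $\Phi(0)\ge0$. This gives
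\[
(1-e^{-s/\tau})F-\Phi(s)\le\int_0^se^{(z-s)/\tau}\rho(z)\,dz=\int_0^1\Psi(J_\theta,\w)\,d\theta,
\]
where $J_\theta=\{z\in(0,s]:e^{(z-s)/\tau}>\theta\}$ is an interval of the form $(b,s]$. The benchmark in \eqref{eq:regret} is deterministic, so taking the supremum over $\tau$ and $\w$ proves the lemma.\qed

\subsection{The Proof of Theorem~\ref{thm:main}}
After $\Delta$ exchanges, every node holds the record with the smallest ticket. Hence all nodes keep identical forests and play the same chain.

Fix one of the two forests and number its blocks by $k\in[Q]$. Let $\mathcal H_k$ be generated by the randomness of its blocks before the $k$-th. The quantities $\ub_{k,I},W_{k,I},\vb_{k,I},\vb_k(\cdot),\x_k(\cdot)$ used in block $k$ are $\mathcal H_k$-measurable. Let $(I_k,\g_k)$ be the sample of block $k$ with the smallest ticket. For the analysis, we also apply the update after block $Q$. Set
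\[
\Gamma_k(z)=\frac1\Delta\sum_{t\in\text{block }k}\nabla^\circ f_t(\x_k(z)),\qquad\text{so that }\ \|\Gamma_k(z)\|\le G .
\]
The winning node is uniform and independent of the samples. For a cell $I$ of depth $\ell$, it follows that
\begin{equation}\label{eq:unb}
\Pr(I_k=I\mid\mathcal H_k)=p_\ell,\qquad\E\big[\one[I_k=I]\,\g_k\mid\mathcal H_k\big]=\frac{p_\ell}{|I|}\int_I\Gamma_k(z)\,dz .
\end{equation}
In particular, the number $N_I$ of updates of $I$ has mean $Qp_\ell$. We first show that a cell loses little against its own oracle and far less against its parent.

\begin{lemma}\label{lem:prod}
For every cell $I$ of depth $\ell\ge1$,
\begin{align}
\sum_{k:I_k=I}\langle\g_k,\vb_{k,I^-}-\vb_{k,I}\rangle&\le4^{-\ell}/\eta_\ell,\label{eq:parent}\\
\E\sum_{k:I_k=I}\langle\g_k,\ub_{k,I}-\vb_{k,I}\rangle&\le(3\ell+1)GD\sqrt{Qp_\ell}.\label{eq:own}
\end{align}
\end{lemma}
\begin{proof}
Write $\eta=\eta_\ell$, $W_k=W_{k,I}$, $\omega_k=W_k/(1+W_k)$ and $\delta_k=\one[I_k=I]\langle\g_k,\ub_{k,I}-\vb_{k,I^-}\rangle$. By \eqref{eq:mix}, the two sums are $-\sum_k\omega_k\delta_k$ and $\sum_k(1-\omega_k)\delta_k$. We have $|\delta_k|\le GD$, so $|\eta\delta_k|\le\frac12$ and the weights stay positive.

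The update gives $1+W_{k+1}=(1+W_k)(1+\eta\omega_k\delta_k)$. Since $\ln(1+x)\le x$,
\[
\eta\sum_k\omega_k\delta_k\ge\ln(1+W_{Q+1})-\ln(1+W_1)\ge\ln(1+W_{Q+1})-4^{-\ell}.
\]
This proves \eqref{eq:parent}. Next, $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, so
\[
\ln(1+W_{Q+1})\ge\ln W_{Q+1}\ge-\ell\ln4+\eta\sum_k\delta_k-\eta^2G^2D^2N_I .
\]
Combining the two displays gives $\sum_k(1-\omega_k)\delta_k\le(\ell\ln4+\frac14)/\eta+\eta G^2D^2N_I$. If $Qp_\ell\ge1$, the right side has mean $(2\ell\ln4+1)GD\sqrt{Qp_\ell}$, which gives \eqref{eq:own}. Otherwise we bound the sum by $GDN_I$, whose mean is $GDQp_\ell\le GD\sqrt{Qp_\ell}$.
\end{proof}

\begin{lemma}\label{lem:int}
For every root $P$, every interval $J\subseteq P$ and every $\w\in\K$,
\[
\E\sum_{k=1}^Q\int_J\langle\Gamma_k(z),\w-\vb_k(z)\rangle\,dz\le C_1U,\qquad\text{where }U=|P|\sqrt{mQ}.
\]
\end{lemma}
\begin{proof}
If $Q<m$, the left side is at most $GD|P|Q\le GDU$. So assume $Q\ge m$. Let $I\subseteq P$ be a cell of depth $\ell$, and let $\bb=(\bb_k)$ be bounded vectors with $\bb_k$ being $\mathcal H_k$-measurable. By \eqref{eq:unb},
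\[
\Lambda_I(\bb):=\E\sum_k\int_I\langle\Gamma_k(z),\bb_k\rangle\,dz=\frac{m|P|}{\mu_\ell}\,\E\sum_{k:I_k=I}\langle\g_k,\bb_k\rangle .
\]
By \eqref{eq:par}, $\frac{m|P|}{\mu_\ell}\sqrt{Qp_\ell}=U\sqrt{2^{-\ell}/\mu_\ell}\le2^{1-\ell/4}U$. The oracle $\mathcal E_I$ has expected regret at most $M_0\E\sqrt{N_I}\le M_0\sqrt{Qp_\ell}$. Adding \eqref{eq:own}, whose left side is zero for a root, we get
\begin{equation}\label{eq:cell}
\Lambda_I(\w-\vb_I)\le2^{1-\ell/4}\big(M_0+(3\ell+1)GD\big)U .
\end{equation}
Since $Q\ge m$ and $p_\ell\le1/m$, we have $1/\eta_\ell\le2GD\sqrt{Q/m}$. For $\ell\ge1$, inequality \eqref{eq:parent} then gives
\begin{equation}\label{eq:desc}
\Lambda_I(\vb_{I^-}-\vb_I)\le8\cdot2^{-3\ell/2}GDU .
\end{equation}
There are $2^\ell$ cells of depth $\ell$ in $P$. The right sides of \eqref{eq:desc}, summed over \emph{all} non-root cells of $P$, therefore total at most $8GDU\sum_{\ell\ge1}2^{-\ell/2}\le20GDU$.

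Now decompose $J$. At most two leaves meet $J$ without lying inside it. Their parts in $J$ contribute at most $2\cdot2^{-H}|P|QGD\le2GDU$. The rest of $J$ is the disjoint union of the maximal cells contained in $J$, and at most two of these have any given depth. For such a cell $I$ and $z\in I$, telescoping down to the leaf gives
\[
\w-\vb_k(z)=(\w-\vb_{k,I})+\sum_{\text{cells }I'\subsetneq I,\ z\in I'}(\vb_{k,(I')^-}-\vb_{k,I'}).
\]
So $I$ contributes $\Lambda_I(\w-\vb_I)+\sum_{I'\subsetneq I}\Lambda_{I'}(\vb_{(I')^-}-\vb_{I'})$. Each $I'$ lies below at most one maximal cell. By \eqref{eq:cell} and \eqref{eq:desc}, the total is at most
\[
4U\sum_{\ell\ge0}2^{-\ell/4}\big(M_0+(3\ell+1)GD\big)+22GDU .
\]
This is at most $C_1U$, because $\sum_{\ell\ge0}2^{-\ell/4}<6.3$ and $\sum_{\ell\ge0}\ell2^{-\ell/4}<33.3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split $(b,s]$ along the roots. The roots that it meets have total length at most $s^+$. Apply Lemma~\ref{lem:int} to each piece and to both forests, and multiply by the block length. This gives $\Psi((b,s],\w)\le2\Delta C_1s^+\sqrt{mQ}$. Since $T\ge\Delta$, we have $Q\le T/\Delta$, and Lemma~\ref{lem:reduce} gives the bound. In case (b), $m=\kappa+1$ and $s^+\le2s$.
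\end{proof}

\subsection{The Proof of Corollary~\ref{cor}}
Take $\K=\{\w\ge\mathbf 0:\one^\top\w\le k\}$, one root, and gradient ascent oracles. Let $\boldsymbol\xi(s)=\int_0^s\vb(z)\,dz$. Replace \eqref{eq:chain} by $\x(s)=\one-e^{-\boldsymbol\xi(s)}$, and replace the mask $\one[\x<\ab]$ by $\one-\x$ everywhere. Then \eqref{eq:f2} still holds. So does \eqref{eq:f1}, because $(\y-\x)\vee\mathbf 0\le\y\odot(\one-\x)$ on the unit cube. Masked gradients still have norm at most $G$. The proofs above use nothing else about the chain, so the regret is $O(kG\sqrt{\Delta T})$ at every budget.

For each position $h\in[k]$, independently draw an item from the subprobability vector $\boldsymbol\xi(h/k)-\boldsymbol\xi((h-1)/k)$. If the draw is empty or already listed, insert any unused item, which cannot lower the value of a prefix.

Fix the draws of all positions but one. By submodularity, the expected value of the drawn set is concave in the number of independent draws made at the remaining position. By Jensen's inequality, replacing each single draw by a Poisson$(1)$ number of draws cannot increase the expected value. After this replacement, the first $h$ positions contain the items independently, with probabilities $\x(h/k)$. Hence the first $h$ items of the list have expected value at least $f_t(\x(h/k))$. Taking $s=\tau=h/k$ completes the proof.\qed

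\section{Proofs in Section~\ref{sec:low}}\label{app:b}
\subsection{The Proof of Theorem~\ref{thm:graph}}
Let $B=\lceil\Delta/2\rceil$, and take two nodes at distance $\Delta$. Every node is at distance at least $B$ from one of them. So for one of them, say $j$, the set $S$ of nodes at distance at least $B$ from $j$ has $|S|\ge N/2$. If $N=1$, let $S=\{j\}$.

Form $\lfloor T/B\rfloor\ge T/(2B)$ blocks of $B$ rounds. For block $q$, draw a uniform standard basis vector $\mathbf e_{(q)}$, independently across blocks. During that block, the nodes of $S$ have the objective $\langle\mathbf e_{(q)},\cdot\rangle$. All other objectives are zero.

No information about $\mathbf e_{(q)}$ reaches $j$ before its last action in block $q$. Its expected total reward is therefore at most $T/\sqrt n\le\alpha\sqrt T/8$. The best fixed point earns
\[
\frac{|S|}NB\,\Big\|\sum_q\mathbf e_{(q)}\Big\|\ge\frac B2\sqrt{\frac T{2B}}\ge\frac{\sqrt{\Delta T}}4 .
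\]
Some choice of the basis vectors thus gives expected $\alpha$-regret at least $\alpha\sqrt{\Delta T}/8$.\qed

\subsection{A Testing Lemma}
The two remaining lower bounds use Assouad's method \citep{tsy}. The objective is $f^\sigma$ in every round, where $\sigma$ is a uniformly random array of signs. Given amplitudes $A_p\ge2\sup_{\sigma,\x}|\partial_pf^\sigma(\x)|$, the oracle returns independent coordinates $\pm A_p$ with means $\partial_pf^\sigma(\x)$. We bound the Kullback--Leibler divergence in each coordinate by the $\chi^2$ divergence. The divergence between the answers at $\x$ under $\sigma$ and $\sigma'$ is then at most
\begin{equation}\label{eq:kl}
\frac43\sum_p\frac{(\partial_pf^\sigma(\x)-\partial_pf^{\sigma'}(\x))^2}{A_p^2}.
\end{equation}
\begin{lemma}\label{lem:test}
Suppose that flipping a sign $\sigma_*$ changes the oracle only on a region $\X_*$, by divergence at most $\iota$ per query. Let $T_*$ count the queries in $\X_*$. Then every statistic $\theta\in[-1,1]$ computed by the algorithm satisfies $\E[\sigma_*\theta]\le\sqrt{\iota\,\E[T_*]/2}$, where the expectations include $\sigma$.
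\end{lemma}
\begin{proof}
Let $\mathbb P_\sigma$ be the law of the run, including the algorithm's coins, and let $\sigma'$ be $\sigma$ with $\sigma_*$ flipped. Pairing $\sigma$ with $\sigma'$ bounds $\E[\sigma_*\theta]$ by the average of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})$. The chain rule gives $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le\iota\,\E[T_*\mid\sigma]$. The inequalities of Pinsker and Jensen finish the proof.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:scale}}
\paragraph{The instance.}
Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $c_1=1+2\sup|\chi'|+\sup|\chi''|$. For an integer $M$, let $R=12c_1M$, and for $l\in[M]$ put
\[
\tau_l=(2R)^{-2l},\qquad s_l=\tau_l/R,\qquad r_l=\tau_l/R^2,\qquad\psi_l(b)=\chi(b/r_l)-\chi(b/(2\tau_l)).
\]
Take the largest $M$ with $r_M\ge\lambda$. Then $M=\Theta(\kappa/\log\kappa)$ and $M\le\kappa$. The function $\psi_l$ equals $1$ on $[r_l,\tau_l]$ and vanishes outside the \emph{window} $(r_l/2,2\tau_l)$. The windows are disjoint. Call $[r_l/2,r_l]$ and $[\tau_l,2\tau_l]$ the \emph{ramps}.

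Let $\eps=\sqrt{M/T}/(20c_1)$. Define a continuously differentiable $\phi$ on $[0,2]$ by $\phi(0)=0$, $\phi'(2)=c_1\eps$, $\phi''(b)=-c_1\eps/b$ inside the ramps, and $\phi''=0$ outside them. Then
\[
c_1\eps\le\phi'\le c_1\eps(1+2M\ln2)\le3c_1M\eps .
\]
For $\sigma\in\{\pm1\}^M$, and with $b=x_1+x_2$, set
\[
f^\sigma(\x)=\phi(b)+\eps(x_1-x_2)\sum_{l=1}^M\sigma_l\psi_l(b).
\]

\paragraph{Its properties.}
In window $l$, the first partial derivatives of the second term are at most $\eps(1+b|\psi_l'|)\le c_1\eps$ in absolute value. Its second partial derivatives vanish off the ramps. On the ramps, they are at most $\eps(2|\psi_l'|+b|\psi_l''|)\le c_1\eps/b$ in absolute value.

So the first partial derivatives of $f^\sigma$ lie in $[0,4c_1M\eps]$. Outside finitely many values of $b$, its second partial derivatives lie in $[-4c_1\eps/\lambda,0]$. Hence $f^\sigma$ is monotone and DR-submodular, with $f^\sigma(\mathbf 0)=0$. Since $T\ge2^{3\kappa}$ and $M\le\kappa$, we have $8c_1\eps/\lambda\le1$ and $4c_1M\eps\le\frac14$. Thus $f^\sigma$ is $1$-smooth, and we may take $A_1=A_2=\frac12$, which respects $G=1$.

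Flipping $\sigma_l$ changes each partial derivative by at most $2c_1\eps$, and only in window $l$. By \eqref{eq:kl}, we may take $\iota=43c_1^2\eps^2$.

\paragraph{The regret.}
Choose a window $l$ that receives at most $T/M$ queries in expectation. On $[r_l,\tau_l]$ we have $\phi(b)=\gamma_0+\gamma_1b$, where
\[
0\le\gamma_0=\int_0^{r_l}b\,|\phi''(b)|\,db\le c_1\eps r_l\le\frac{\eps s_l}{12},\qquad\gamma_1+\eps\le4c_1M\eps .
\]
The vertex $\y$ of $\K_{\tau_l}$ with $y_1-y_2=\sigma_l\tau_l$ has value at least $(\gamma_1+\eps)\tau_l$. Per round, the benchmark at budget $s_l$ is therefore at least
\[
(1-e^{-1/R})(\gamma_1+\eps)\tau_l\ge\Big(1-\frac1{2R}\Big)(\gamma_1+\eps)s_l\ge\gamma_1s_l+\frac56\eps s_l .
\]
Let $\theta\in[-1,1]$ be the average of $(x_1-x_2)/s_l$ over the $T$ actions for budget $s_l$. The algorithm earns $T(\gamma_0+\gamma_1s_l+\eps s_l\sigma_l\theta)$, so its regret is at least $\eps s_lT(\frac34-\sigma_l\theta)$. By Lemma~\ref{lem:test}, $\E[\sigma_l\theta]\le\sqrt{43/800}<\frac14$. Some $\sigma$ thus gives expected regret at least $\eps s_lT/2=s_l\sqrt{MT}/(40c_1)$. This proves (a).

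For (b), take $R=12c_1$ instead, so that the largest admissible $M$ is $\Theta(\kappa)$. The expected number of queries in each window does not depend on the instance. We can therefore choose $l$ first, and keep only $\psi_l$ and its two ramps in the definitions of $\phi$ and $f^\sigma$. Now $\gamma_1+\eps\le4c_1\eps$, so the estimates above hold with the smaller $R$. The expected regret is again at least $s_l\sqrt{MT}/(40c_1)$.\qed

\subsection{The Proof of Theorem~\ref{thm:concave}}
Let $M=\lceil T^{1/5}\rceil$.

\paragraph{Upper bound.}
Run a copy of projected online gradient ascent on each set $\frac lM\K$, $l\in[M]$. In each round, one uniformly random copy queries at its own iterate and is updated. By concavity, the expected regret of each copy over all rounds is at most $M\cdot\frac32GD\sqrt{T/M}$.

For other budgets, interpolate linearly between the two adjacent iterates, using $\mathbf 0$ at budget $0$. By concavity, the reward is at least the interpolated reward. By smoothness, for each $\w\in\K$, the function $s\mapsto\sum_tf_t(s\w)$ exceeds its linear interpolant by $O(T/M^2)$. The regret is therefore $O(\sqrt{MT}+T/M^2)=O(T^{3/5})$.

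\paragraph{Lower bound.}
Use coordinates $x_0$ and $\tilde\x=(x_p,x_{-p})_{p\in[M]}$, and let
\[
\X=[0,1]\times[0,M^{-1/2}]^{2M},\qquad\K=\{\x\in\X:x_0=1,\ x_p+x_{-p}=M^{-1/2}\text{ for all }p\in[M]\}.
\]
Let $s_l=(M+l)/(2M)$ for $l\in[M]$. Rescaling one smooth bump gives functions $\psi_l:\R\to[0,1]$ with disjoint supports such that $\psi_l(s_l)=1$, $|\psi_l'|\le c_2M$ and $|\psi_l''|\le c_2M^2$. Here $c_2\ge1$ is an absolute constant. Put $\eps=1/(8c_2^2M^2)$. For $\sigma\in\{\pm1\}^{M\times M}$, define
\begin{gather*}
b=\frac1{\sqrt M}\sum_{p=1}^M(x_p+x_{-p})\in[0,2],\qquad d_l=\frac1{\sqrt M}\sum_{p=1}^M\sigma_{l,p}(x_p-x_{-p})\in[-1,1],\\
f^\sigma(\x)=3(x_0+b)-x_0^2-c_2\eps Mx_0b-\frac\eps2\|\tilde\x\|^2+\eps\sum_{l=1}^M\psi_l(x_0)\,d_l .
\end{gather*}
Differentiation gives $\partial_0f^\sigma\in[0,4]$, $\partial_{\pm p}f^\sigma\in[0,4/\sqrt M]$, and
\[
\partial_0^2f^\sigma\in[-3,-1],\qquad\partial_0\partial_{\pm p}f^\sigma\in[-2c_2\eps\sqrt M,0],\qquad\nabla^2_{\tilde\x}f^\sigma=-\eps\mathbf I .
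\]
So $f^\sigma$ is monotone and DR-submodular, with $f^\sigma(\mathbf 0)=0$. The vector of mixed derivatives has squared norm at most $8c_2^2\eps^2M^2=\eps$. By the Schur complement, the Hessian is negative semidefinite. Its norm is at most $3+\sqrt\eps\le4$.

Take $A_0=8$ and $A_{\pm p}=8/\sqrt M$, so that the answers have norm $8\sqrt3<14$. Flipping $\sigma_{l,p}$ matters only when $x_0$ is in the support of $\psi_l$. It changes $\partial_0f^\sigma$ by at most $2c_2\eps$ and each of $\partial_{\pm p}f^\sigma$ by at most $2\eps/\sqrt M$. The other partial derivatives do not change. By \eqref{eq:kl}, we may take $\iota=c_2^2\eps^2/4\le1/(256M^4)$.

Choose $l$ whose support receives at most $T/M$ queries in expectation. On $\K_{s_l}$ we have $x_0=b=s_l$, so $f^\sigma$ equals a constant plus $\eps(d_l-\frac12\|\tilde\x\|^2)$. The vertex that follows the signs $\sigma_{l,p}$ has $d_l=s_l$ and $\|\tilde\x\|^2=s_l^2\le s_l$.

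Let $\theta_p\in[-1,1]$ be the average of $\sqrt M(x_p-x_{-p})/s_l$ over the $T$ actions for budget $s_l$. The regret at this budget is at least
\[
\eps s_lT\Big(\frac12-\frac1M\sum_{p=1}^M\sigma_{l,p}\theta_p\Big).
\]
By Lemma~\ref{lem:test}, $\E[\sigma_{l,p}\theta_p]\le\sqrt{T/(512M^5)}<\frac14$. Since $s_l\ge\frac12$, some $\sigma$ gives expected regret at least $\eps T/8=\Omega(T^{3/5})$.\qed

\end{document}
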